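# Epsilon-Certified Neural Networks: What Linear Properties with Auxiliary Outputs Can Measure

Claude

*Autonomous unpublished manuscript*

A neural network is ε-certified for a set of linear properties when it meets their postconditions up to a tolerance ε. What can this number measure? We consider ReLU networks whose inputs and outputs are normalized to the unit cube, and we allow real-valued auxiliary outputs that are discarded after verification. The *tolerance* of a network is the infimum of the ε for which some such extension is ε-certified. We prove that a non-negative functional is the tolerance of a finite set of linear properties if and only if it is Lipschitz in the uniform norm and upper semicomputable. Properties on two input-output pairs suffice. Thus, one fixed linear specification can measure a polynomial constraint or an average exactly, at every ε. The auxiliary networks can have polynomial size precisely when a natural gap problem lies in $\Sigma_2^p$. This holds for worst-case polynomial constraints, and fails for the mean output unless the polynomial hierarchy collapses. Finally, for scalar networks on $[0,1]$ without auxiliary outputs, the optimal tolerances for synthesis are exactly the non-negative right-computably-enumerable reals.

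## 1 Introduction and Related Work

A certificate for a neural network is only as informative as the language in which the requirement is written. Verifiers for ReLU networks commonly use linear real arithmetic (Katz et al. 2017). Many requirements, however, involve products, transcendental functions, or averages over the input domain.

Zavatteri, Bresolin, and Navarin (2026) synthesize networks for linear properties that may relate several input-output pairs. They introduce *ε-certification*, which relaxes the postconditions by ε and keeps the preconditions exact. They leave non-linear constraints and fairness to future extensions of their framework. We ask a different question: with the language unchanged, which quantities can ε stand for? We give a complete answer when the network may carry auxiliary outputs.

The closest work on expressiveness concerns exact satisfaction. Boetius and Leue (2023) express monotonicity, Lipschitz continuity, and other hyperproperties through fixed networks that describe piecewise-linear input and output sets. Grohe et al. (2024) prove that first-order logic over the reals cannot express $\int_0^1 f=0$ for piecewise-linear $f$, even with multiplication and quantifier alternation. A non-linear pointwise constraint can be approximated by a ReLU network (Yarotsky 2017), but the specification then changes with the desired accuracy. Our specifications are fixed, cover integrals, and lose no accuracy.

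Adding symbols to obtain a finite specification is a classical idea (Craig and Vaught 1958; Fagin 1974). We also use the simulation of Turing machines by iterated networks (Siegelmann and Sontag 1995), in a form close to that of Bournez, Cohen, and Wurm (2025). These tools work in exact arithmetic. The difficulty here is that ε-relaxation lets every step of a simulation err by ε, and noise can reduce analog computation on a bounded state space to finite automata (Maass and Orponen 1998). Moreover, we want the final guarantee to lose nothing, not even a constant factor.

Our solution exploits the asymmetry of ε-certification. Since preconditions are exact, they can force an auxiliary output to equal $Mx$ up to an error independent of the gain $M$. All computation takes place at this amplified scale. The same output then serves as a ruler that converts the result back into an exact input value. As a consequence, the tolerance is spent in only one comparison.

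### Contribution and Organization

- Section 2 recalls networks, properties, and ε-certification.
- Section 3 defines the tolerance of a normalized network. It shows that both auxiliary outputs and a second input-output pair are needed for our characterization.
- Section 4 gives the simulation lemma that we need.
- Section 5 proves that tolerances are exactly the non-negative, Lipschitz, upper semicomputable functionals (Theorem 5.5).
- Section 6 characterizes when auxiliary networks of polynomial size suffice (Theorem 6.2).
- Section 7 determines the optimal tolerances for the synthesis of scalar networks (Theorem 7.1).
- Section 8 discusses limitations and future work.

## 2 Background

We write $I=[0,1]$ and $\mathrm{clip}(s)=\min(1,\max(0,s))$, applied coordinatewise to vectors. Vectors carry the maximum norm, and functions on $I^n$ carry the uniform norm. The dimensions $n,m\ge1$ are fixed.

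### 2.1 Feedforward ReLU Neural Networks

A *network* is a feedforward ReLU network of any width and depth, identified with the function it computes. It is *rational* if its weights and biases are rational. Its *size* is then the bit length of its description. Rational networks are dense among all networks on $I^n$.

Networks are closed under affine combinations, maxima, minima, and composition, and a circuit of these operations can be laid out as a network in polynomial time. For a rational network, a Lipschitz constant and a bound on its values over $I^n$ are computable in polynomial time from the norms of its layers.

Networks can also be *glued*. Let $Z_0,\dots,Z_T$ be disjoint closed intervals with rational endpoints, and let $g_0,\dots,g_T$ be networks bounded by $B$ on $I^n$. Let $\beta_t:\mathbb R\to I$ be a trapezoid equal to 1 on $Z_t$ and to 0 on the other intervals. Then

$$\sum_t \max\bigl(-B\beta_t(x_1),\ \min(B\beta_t(x_1),\,g_t(x))\bigr)$$

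is a network that equals $g_t(x)$ whenever $x\in I^n$ and $x_1\in Z_t$.

### 2.2 Properties and Epsilon-Certification

We use the language of Zavatteri et al. (2026, Definitions 6.1 and 6.4) on the input domain $I^n$.

**Definition 2.1.** A *property on $k$ pairs* has the form

$$F_{pre}(x^1,\dots,x^k)\Rightarrow F_{post}(x^1,y^1,\dots,x^k,y^k).$$

Both sides are built with $\wedge$ and $\vee$ from atoms $\ell\le0$, where $\ell$ is a rational affine function. Every precondition implicitly includes $x^i\in I^n$. For $\varepsilon>0$, the *ε-relaxation* replaces each atom $\ell\le0$ of the postcondition by $\ell<\varepsilon$. A network $N$ is *ε-certified* for a finite set $\mathcal P$ of properties if all their relaxations hold for all inputs, with $y^i=N(x^i)$. The set $\mathcal P$ is *realizable* if some function, not necessarily continuous, satisfies it without relaxation.

Reading $\wedge$ as maximum and $\vee$ as minimum turns a postcondition into a piecewise-linear function $\psi$, and its relaxation is $\psi<\varepsilon$. Conversely, every rational scalar network is a max-min expression of rational affine functions, since such expressions are closed under sums and rational multiples. We may therefore use rational networks inside postconditions. We write $u\le v$ for $u-v\le0$, and $u=v$ for $\|u-v\|\le0$.

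Let $\mathrm{viol}_{\mathcal P}(N)$ be the maximum of 0 and of all values of $\psi$, over all properties in $\mathcal P$ and all inputs satisfying their preconditions. By compactness, $N$ is ε-certified if and only if $\mathrm{viol}_{\mathcal P}(N)<\varepsilon$. Multiplying all postcondition atoms by a positive rational multiplies $\mathrm{viol}_{\mathcal P}$ by that number. We call this *rescaling*.

## 3 Auxiliary Outputs and Tolerance

Let $\mathcal N$ be the set of networks $f:I^n\to I^m$. For a rational network $R$ with $n$ inputs and $m$ outputs, put $\rho_R=\mathrm{clip}\circ R$. The functions $\rho_R$ are dense in $\mathcal N$.

**Definition 3.1 (Tolerance).** Let $\mathcal P$ refer to networks with $m+h$ outputs, the last $h$ of which are *auxiliary*. An *ε-witness* for $f\in\mathcal N$ is a network $g:I^n\to\mathbb R^h$ such that $(f,g)$ is ε-certified for $\mathcal P$. The *tolerance* of $f$ is

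$$\mathrm{tol}_{\mathcal P}(f)=\inf_g\ \mathrm{viol}_{\mathcal P}(f,g).$$

Thus $f$ has an ε-witness if and only if $\mathrm{tol}_{\mathcal P}(f)<\varepsilon$. No inputs are added, and checking a witness is an ordinary verification query.

**Definition 3.2 (Requirement).** A *requirement* is a map $\Phi:\mathcal N\to[0,\infty)$. It is *$L$-Lipschitz* if $|\Phi(f)-\Phi(f')|\le L\|f-f'\|$ for all $f,f'$. It is *upper semicomputable* if the set of pairs $(R,q)$ with $R$ a rational network, $q\in\mathbb Q$, and $\Phi(\rho_R)<q$ is computably enumerable.

We think of $\Phi(f)$ as the amount by which $f$ misbehaves. The following requirements are Lipschitz and upper semicomputable:

1. $\max(0,\ \max_x f_1(x)^2+f_2(x)^2-1)$, the violation of a quadratic constraint;
2. $\max_x|f_1(x)-\sin x_1|$, the distance from a transcendental law;
3. $|\int_{x_1\le1/2}f_1-\int_{x_1\ge1/2}f_1|$, a parity gap between two groups.

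Our problem is to determine which requirements equal $\mathrm{tol}_{\mathcal P}$ for some finite $\mathcal P$. We begin with the necessary conditions.

**Lemma 3.3.** *Every tolerance is Lipschitz and upper semicomputable.*

*Proof.* The finitely many functions $\psi$ are Lipschitz, so $\mathrm{viol}_{\mathcal P}(f,g)$ is Lipschitz in $(f,g)$. Taking the infimum over $g$ preserves the constant. By density, the infimum may be restricted to rational $g$. For such $g$, the statement $\mathrm{viol}_{\mathcal P}(\rho_R,g)<q$ is a decidable sentence of linear real arithmetic. ∎

Outputs can be traded for pairs.

**Lemma 3.4.** *Any $h$ outputs can be merged into one, by replacing properties on $k$ pairs with properties on $k(h+1)$ pairs. This preserves realizability and the infimum of the violation over those outputs.*

*Proof.* The maps $\sigma_j(x)=((2j-2+x_1)/(2h),x_2,\dots,x_n)$, for $1\le j\le h$, send $I^n$ onto disjoint slabs. Replace each occurrence of $g_j(x^i)$ by $\bar g(x^{i,j})$, where $x^{i,j}$ is a new input and $x^{i,j}=\sigma_j(x^i)$ is added to the precondition. Given $\bar g$, the functions $g_j=\bar g\circ\sigma_j$ have the same violation. Given the $g_j$, glue the networks $g_j\circ\sigma_j^{-1}$ to obtain $\bar g$. For realizability, define $\bar g$ slab by slab. ∎

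Neither resource can be removed altogether.

**Proposition 3.5.** *Let $n=m=1$.*

1. *The constant $1/\sqrt2$ is not the tolerance of any set without auxiliary outputs.*
2. *The requirement $|f(0)-f(1)|$ is not the tolerance of any set of single-pair properties, whatever the number of auxiliary outputs.*

*Proof.* (1) The violation of the zero network is a maximum of rational piecewise-linear functions over rational polytopes. Hence it is rational.

(2) Suppose that $\mathcal P$ is such a set. Let $U_\varepsilon$ be the set of triples (input, output, auxiliary vector) satisfying all relaxed properties. It is relatively open in $I\times\mathbb R^{1+h}$, because preconditions are closed and relaxed postconditions are open. By passing to disjunctive normal form, its slice at input $1/2$ and output 0 is a union of at most $D$ convex sets, with $D\ge1$ independent of ε.

Put $\varepsilon=1/D$. For $c\in\{0,1/D,\dots,1\}$, the network $f_c(x)=c\max(0,4|x-\frac12|-1)$ has tolerance 0, so it has an ε-witness $g_c$. There are $c\ne c'$ such that $g_c(\frac12)$ and $g_{c'}(\frac12)$ lie in the same convex set.

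Let $f$ equal $f_c$ on the left half of $I$ and $f_{c'}$ on the right half. Let $g$ equal $g_c$ up to $\frac12-\eta$, equal $g_{c'}$ from $\frac12+\eta$, and be affine in between. The segment joining $g_c(\frac12)$ and $g_{c'}(\frac12)$ is compact, $U_\varepsilon$ is open, and $f$ vanishes near $\frac12$. So $g$ is an ε-witness for $f$ when $\eta$ is small. This contradicts $|f(0)-f(1)|\ge\varepsilon$. ∎

## 4 Running a Machine on Real Inputs

This section shows that the iterates of one network can locate a real vector in a box and run a Turing machine on that box. The stack encoding is that of Siegelmann and Sontag (1995). Shifted grids are a familiar way to avoid discontinuities (Lu et al. 2021), and Bournez et al. (2025) prove related simulations. We give a proof because we need a one-sided guarantee for *arbitrary* real initial values. A *box* is a product of closed intervals with dyadic endpoints.

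**Lemma 4.1.** *Let $\mathcal M$ be a deterministic polynomial-time machine whose inputs are pairs $(w,B)$, with $w$ a string and $B\subseteq I^p$ a box. There are rational networks $\mathrm{Init}:\mathbb R^{1+p}\to\mathbb R^d$, $\mathrm{Step}:\mathbb R^d\to\mathbb R^d$, and $\mathrm{Acc}:\mathbb R^d\to\mathbb R$, with $d$ depending only on $p$, such that*

$$A_t(\omega,z):=\mathrm{Acc}\bigl(\mathrm{Step}^t(\mathrm{Init}(\omega,z))\bigr)$$

*satisfies the following.*

*(a) For every $\omega\in\mathbb R$ there is a string $w$ such that, for all $z\in\mathbb R^p$ and $t\ge0$, if $A_t(\omega,z)>0$ then $\mathcal M$ accepts $(w,B)$ for some box $B\ni\mathrm{clip}(z)$.*

*(b) From $w$ and a unary integer $b\ge1$, one can compute in polynomial time a rational $\omega$ and a unary integer $T$ with this property: if $z\in I^p$ and $\mathcal M$ accepts $(w,B)$ for every box $B\ni z$ of diameter at most $2^{-b}$, then $A_T(\omega,z)=1$.*

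*Proof.* We first write discontinuous programs and then make them continuous.

*Programs.* A program has a vector $u$ of registers with values in $I$, and lines $1,\dots,s$. Line $k$ has a rational affine test $\tau_k$, two rational affine maps $U_k^\pm$, and two successor lines $k^\pm$. It selects the sign $+$ if $\tau_k(u)>0$ and $-$ otherwise, sets $u\leftarrow\mathrm{clip}(U_k^\pm u)$, and moves to line $k^\pm$. Lines that do not branch use the test 1. Line $s$ is accepting and loops to itself without branching. A run is *clear* if all its tests have absolute value at least 1.

A stack of bits $\alpha_1\cdots\alpha_l$ is stored in a register as $u=\sum_i(2\alpha_i+1)4^{-i}$. Pushing or popping a known bit is affine. The tests $8u-1$ and $8u-5$ detect emptiness and the top bit, and on stack codes they have absolute value at least 1. Hence a fixed number of registers simulates any Turing machine by clear runs, with polynomial slowdown.

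We define programs $\Pi_0,\dots,\Pi_p$. Each starts with $\mathrm{clip}(\omega)$ and $\mathrm{clip}(z)$ in its registers and zeros elsewhere, so we may assume $z\in I^p$. Program $\Pi_j$ has three phases.

1. It pops the register holding $\mathrm{clip}(\omega)$ as if it were a stack, copying the bits to a true stack, until the register tests as empty. It parses the result as $(w,1^b)$, using a default pair for malformed strings. This phase depends only on $\omega$.
2. Put $b'=b+p+1$ and $\eta=2^{-b'}$. The *thresholds* of $\Pi_j$ are the numbers in $(0,1)$ of the form $2\eta(j+(p+1)l)$ with $l\in\mathbb Z$. They cut $I$ into closed intervals of length at most $2(p+1)\eta\le2^{-b}$. By binary search, the program finds such an interval containing each $z_i$. Let $B$ be their product.
3. It simulates $\mathcal M$ on $(w,B)$ and enters line $s$ if and only if $\mathcal M$ accepts.

To compare $z_i$ with a threshold $\vartheta$, the program builds $\vartheta$ from its binary digits and sets a register to $u=\frac12+\frac12(z_i-\vartheta)$. It repeats $u\leftarrow\mathrm{clip}(2u-\frac12)$ exactly $b'$ times and tests $2u-1$. This value has the sign of $z_i-\vartheta$, and has absolute value 1 if $|z_i-\vartheta|\ge\eta$.

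Different programs have disjoint sets of thresholds, and any two thresholds are at least $2\eta$ apart. Each of the $p$ coordinates is therefore at distance less than $\eta$ from at most one threshold. Consequently, *if $\omega$ is a stack code, at least one of the $p+1$ programs has a clear run*.

*Continuous simulation.* Represent a program by a state $(\ell,u,c)$, where $\ell$ is the line number. Initially $\ell=c=1$. Put $\chi_k=\mathrm{clip}(1-|\ell-k|)$ and $\gamma_k^\pm=\min(\chi_k,\mathrm{clip}(\pm2\tau_k(u)))$. The next state is

$$\ell'=\sum_{k,\pm}k^\pm\gamma_k^\pm,\qquad u'=\sum_{k,\pm}\min\bigl(\gamma_k^\pm,\mathrm{clip}(U_k^\pm u)\bigr),$$

$$c'=\min\Bigl(c,\ \sum_k\min\bigl(\chi_k,\mathrm{clip}(2|\tau_k(u)|-1)\bigr)\Bigr).$$

The value $c$ never increases. Suppose that $(\ell,u)$ is a configuration of the run and $c'>0$. Then $|\tau_\ell(u)|>\frac12$, so the $\gamma$ of the selected branch is 1 and all others are 0. Thus $(\ell',u')$ is the next configuration. By induction, the iteration follows the run as long as $c>0$. Along a clear run, $c$ stays equal to 1.

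Let Init and Step initialize and advance the $p+1$ simulations side by side. Let Acc be the maximum of their values $\min(c,\chi_s)$.

If $A_t(\omega,z)>0$, some program has truly accepted. This gives (a), with $w$ the string decoded in phase 1. If that phase never ends, any $w$ will do. For (b), let $\omega$ be the stack code of $(w,1^b)$, and let $T$ be a polynomial bound on the length of the three phases. A clear run accepts within $T$ steps, so $A_T(\omega,z)=1$. ∎

## 5 From Requirements to Properties on Two Pairs

To control the size of witnesses later, we start from a description of how upper bounds on $\Phi$ are proved.

**Definition 5.1.** A *claim* is a string $w=(R,q,\pi)$, where $R$ is a rational network, $q\in(0,1]$ is rational, and $\pi$ is a string. A *proof system* for $\Phi$ is a set $\mathcal W\in\mathrm{coNP}$ of claims such that, for all such $R$ and $q$,

$$\Phi(\rho_R)<q\iff (R,q,\pi)\in\mathcal W\text{ for some }\pi.$$

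Up to and including Proposition 5.4, we assume that $\Phi\le\frac12$, that $\Phi$ is $L$-Lipschitz for an integer $L\ge1$, and that $\mathcal W$ is a proof system for $\Phi$. Fix a polynomial-time predicate $V$ and a polynomial $\nu=\nu(|w|)\ge1$ such that $w\in\mathcal W$ if and only if $V(w,\zeta)$ holds for all $\zeta\in\{0,1\}^\nu$.

### The Machine

For a network $f$ with $m$ outputs, put $\tilde f=L\cdot(\mathrm{clip}\,f,-\mathrm{clip}\,f)$. For $f,\rho\in\mathcal N$ we have

$$\max_{x\in I^n,\ j\le2m}\bigl(\tilde f_j(x)-\tilde\rho_j(x)\bigr)=L\|f-\rho\|.\tag{1}$$

Let $\theta(s)=(L+2)(2s-1)$, which maps $I$ increasingly onto $[-L-2,L+2]$. Let $p=n+2m$. For a claim $w=(R,q,\pi)$, write $\rho=\rho_R$ and define on $I^n\times I^{2m}$

$$D_w(x,y)=\max_{j\le2m}\bigl(\theta(y_j)-\tilde\rho_j(x)+q\bigr).$$

Let $\lambda_w$ be a Lipschitz constant of $D_w$ computed in polynomial time. The machine $\mathcal M$ accepts $(w,B)$ if and only if $w$ is a claim, $\mathrm{diam}\,B\le2^{-\nu}$, and:

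- **(M1)** $D_w(\text{center of }B)+\lambda_w\,\mathrm{diam}\,B\le0$;
- **(M2)** $V(w,\zeta)$ holds for each $\zeta\in\{0,1\}^\nu$ whose binary fraction $0.\zeta$ lies in the first side of $B$.

At most two strings occur in (M2), so $\mathcal M$ runs in polynomial time. Condition (M1) implies $D_w\le0$ on $B$. Let Init, Step, and Acc be given by Lemma 4.1.

### Amplification

For a rational network $Q$, let $\widehat Q(\mu,u)$ be the network obtained by multiplying every bias by a new input $\mu$. Then $\widehat Q(0,0)=0$, and $\widehat Q(\mu,\mu u)=\mu Q(u)$ for $\mu>0$. Define

$$J(\mu,u)=\bigl(\mu,\widehat{\mathrm{Init}}(\mu,u)\bigr),\quad G(\mu,u)=\tfrac1\Lambda\bigl(\mu,\widehat{\mathrm{Step}}(\mu,u)\bigr),\quad H(\mu,u)=\min\bigl(\mu,\widehat{\mathrm{Acc}}(\mu,u)\bigr).$$

Here $\Lambda$ is an integer large enough to make $G$ a $\frac12$-Lipschitz map. Let $K\ge1$ be an integer Lipschitz constant for $J$ and $H$, and let $C=K(4K+1)+1$. For $M>0$,

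$$H\bigl(G^t(J(M,M\omega,Mz))\bigr)=M\Lambda^{-t}\min(1,A_t(\omega,z)).\tag{2}$$

For $M\le0$ and any $u$, we have $H(G^t(J(M,u)))\le M\Lambda^{-t}\le0$.

### Formulae

The auxiliary outputs are:

- a gain $\mu$ and an amplified claim code $W$;
- a ruler $X\in\mathbb R^n$ and amplified bounds $Y\in\mathbb R^{2m}$;
- an activity flag $a$ and a machine state $v\in\mathbb R^{1+d}$.

The state at time $t$ of the computation for input $x$ is stored at the point

$$\kappa_t(x)=\bigl(4^{-t}(1+x_1)/2,\ x_2,\dots,x_n\bigr).$$

Below, unprimed outputs are evaluated at $x$ and primed outputs at $x'$. The set $\mathcal P$ consists of the following properties, for all $i\le n$, $\alpha\in\{0,1\}$, and $j\le2m$:

$$\begin{array}{lrcl}
P_1:&\text{true}&\Rightarrow&\mu'=\mu\ \wedge\ W'=W\\[2pt]
P_2:&x_i=(x_i'+\alpha)/2&\Rightarrow&X_i=(X_i'+\alpha\mu)/2\\[2pt]
P_3:&\text{true}&\Rightarrow&X_1'\le Y_j\ \vee\ \tilde f_j\le\theta(x_1')\\[2pt]
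P_4:&x'=\kappa_0(x)&\Rightarrow&a'\ge3\ \wedge\ v'=J(\mu,W,X,Y)\\[2pt]
P_5:&x'=(x_1/4,x_2,\dots,x_n)&\Rightarrow&a\le0\ \vee\ H(v)\ge C\ \vee\ \bigl(a'\ge2a\wedge v'=G(v)\bigr)
\end{array}$$

**Remark 1.** The set $\mathcal P$ is realizable. Take any $f$, and set all auxiliary outputs to zero except for $a(x)=3/\sqrt{x_1}$ when $x_1>0$. This function is discontinuous.

### Soundness and Completeness

**Lemma 5.2 (Soundness).** *If $0<\varepsilon\le1$ and $f\in\mathcal N$ has an ε-witness, then $\Phi(f)<\varepsilon$.*

*Proof.* Put $M=\mu(0)$ and $\Omega=W(0)$. By $P_1$, we have $|\mu-M|<1$ and $|W-\Omega|<1$ everywhere.

*The ruler is accurate.* Let $e_i=\max_x|X_i(x)-Mx_i|$. For each $x$, choose $\alpha$ and $x'\in I^n$ with $x_i'=2x_i-\alpha$. Property $P_2$ gives $|X_i(x)-Mx_i|\le1+e_i/2+1/2$. Hence

$$e_i\le3,\tag{3}$$

whatever the value of $M$.

*Every computation accepts.* Fix $x$ and let $\xi=(M,\Omega,Mx,Y(x)+4)$, where 4 is added to each coordinate of $Y(x)$. This vector is within distance 4 of $(\mu,W,X,Y)(x)$. Put $v_t^*=G^t(J(\xi))$, $v_t=v(\kappa_t(x))$, and $a_t=a(\kappa_t(x))$. By $P_4$, the following holds for $t=0$:

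$$a_t>1+2^t,\qquad\|v_t-v_t^*\|\le4K+1.\tag{4}$$

Assume (4) at time $t$, and apply the relaxation of $P_5$ to $(\kappa_t(x),\kappa_{t+1}(x))$. Its first disjunct fails. If the third holds, then

$$a_{t+1}>2a_t-1>1+2^{t+1},\qquad\|v_{t+1}-v_{t+1}^*\|\le1+\tfrac12(4K+1)\le4K+1.$$

So (4) holds at time $t+1$. Since $a$ is bounded on $I^n$, this cannot continue forever. At some time $t$, both (4) and the second disjunct hold, and therefore

$$H(v_t^*)>C-1-K(4K+1)=0.$$

It follows that $M>0$. Put $\omega=\Omega/M$ and $y(x)=(Y(x)+4)/M$. By (2), $A_t(\omega,(x,y(x)))>0$.

*The claim is valid.* The number $\omega$ does not depend on $x$. By Lemma 4.1(a), there is a single claim $w=(R,q,\pi)$ such that every point $(x,\mathrm{clip}\,y(x))$ lies in a box accepted with $w$. Choosing $x_1=0.\zeta$ for each $\zeta$, condition (M2) shows that $w\in\mathcal W$. Thus $\Phi(\rho)<q$ for $\rho=\rho_R$. Condition (M1) gives

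$$\theta(\mathrm{clip}\,y_j(x))\le\tilde\rho_j(x)-q\qquad\text{for all }x,j.\tag{5}$$

*The bounds apply to $f$.* Fix $x$ and $j$, and let $s=\mathrm{clip}\,y_j(x)$. We show that $\tilde f_j(x)<\theta(s)+\varepsilon$. If $y_j(x)>1$, this follows from $\theta(s)=L+2$. Otherwise $s\ge y_j(x)$. Choose $x'$ with $x_1'=s$. By (3),

$$X_1(x')\ge Ms-3\ge Y_j(x)+1.$$

The first disjunct of the relaxation of $P_3$ fails, and the second is the desired inequality.

Combining it with (5) and (1) gives $L\|f-\rho\|<\varepsilon-q$. Hence $\Phi(f)\le\Phi(\rho)+L\|f-\rho\|<\varepsilon$. ∎

**Lemma 5.3 (Completeness).** *From $w=(R,q,\pi)\in\mathcal W$ and a unary integer $r\ge0$, one can compute in polynomial time a rational network that is an ε-witness for every $f\in\mathcal N$ with*

$$q+L\|f-\rho_R\|+2^{-r}\le\varepsilon.$$

*Proof.* Let $\rho=\rho_R$, and define

$$y_j(x)=\theta^{-1}\bigl(\tilde\rho_j(x)-q-2^{-r}\bigr)\in I,\qquad z(x)=(x,y(x)).$$

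Then $D_w(z(x))=-2^{-r}$. Take the least $b\ge\nu$ with $2\lambda_w2^{-b}\le2^{-r}$. The machine $\mathcal M$ accepts $w$ with every box of diameter at most $2^{-b}$ that contains $z(x)$. Lemma 4.1(b) gives $\omega$ and $T$ such that $A_T(\omega,z(x))=1$ for all $x$. Set

$$M=C\Lambda^T,\qquad\mu=M,\qquad W=M\omega,\qquad X(x)=Mx,\qquad Y(x)=My(x).$$

The intervals $Z_t=4^{-t}[0.4,1.2]$, for $0\le t\le T$, are disjoint. Put $x^{(t)}=(\mathrm{clip}(2\cdot4^tx_1-1),x_2,\dots,x_n)$. By gluing, choose $v$ so that

$$v(x)=G^t\bigl(J(M,M\omega,Mz(x^{(t)}))\bigr)\qquad\text{whenever }x_1\in Z_t.$$

Let $\beta$ be the trapezoid that equals 1 on $[0.5,1]$ and vanishes outside $(0.4,1.2)$. Set $a(x)=\sum_{t=0}^T3\cdot2^t\beta(4^tx_1)$.

Properties $P_1$, $P_2$, and $P_4$ hold exactly. For $P_5$, suppose that $a(x)>0$, so that $x_1\in Z_t$ for some $t\le T$. If $t=T$, equation (2) gives $H(v(x))=C$. If $t<T$, then $x_1'\in Z_{t+1}$ and $x'^{(t+1)}=x^{(t)}$, which gives $a'=2a$ and $v'=G(v)$. So $P_5$ also holds exactly.

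For $P_3$, the first disjunct holds if $x_1'\le y_j(x)$. Otherwise, by (1),

$$\tilde f_j(x)-\theta(x_1')<\tilde f_j(x)-\tilde\rho_j(x)+q+2^{-r}\le\varepsilon.$$

The witness uses $O(T)$ copies of $R$, $O(T^2)$ copies of fixed networks, and constants of polynomial bit length. It is therefore computable in polynomial time. ∎

**Proposition 5.4.** *The set $\mathcal P$ satisfies $\mathrm{tol}_{\mathcal P}=\Phi$.*

*Proof.* Let $\Phi(f)<\varepsilon\le1$. Choose $R$ with $2L\|f-\rho_R\|<\varepsilon-\Phi(f)$. Then $\Phi(\rho_R)+L\|f-\rho_R\|<\varepsilon$. For a rational $q$ slightly above $\Phi(\rho_R)$ and a large $r$, Lemma 5.3 provides an ε-witness. Hence $\mathrm{tol}_{\mathcal P}(f)\le\Phi(f)<1$. Lemma 5.2, applied to every $\varepsilon\in(\mathrm{tol}_{\mathcal P}(f),1]$, gives the reverse inequality. ∎

We can now answer the question of Section 3.

**Theorem 5.5.** *For a requirement $\Phi:\mathcal N\to[0,\infty)$, the following are equivalent:*

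1. *$\Phi=\mathrm{tol}_{\mathcal P}$ for some finite set of properties $\mathcal P$;*
2. *$\Phi=\mathrm{tol}_{\mathcal P}$ for some realizable finite set of properties on two pairs;*
3. *$\Phi=\mathrm{tol}_{\mathcal P}$ for some realizable finite set with one auxiliary output;*
4. *$\Phi$ is Lipschitz and upper semicomputable.*

*The number of auxiliary outputs in (2), and of pairs in (3), can be bounded in terms of $n$ and $m$ alone.*

*Proof.* Lemma 3.4 shows that (2) implies (3), which trivially implies (1). Lemma 3.3 shows that (1) implies (4).

Assume (4). Since $\mathcal N$ has diameter 1, the map $\Phi$ is bounded. By rescaling we may assume $\Phi\le\frac12$. Fix an algorithm that enumerates the pairs $(R,q)$ with $\Phi(\rho_R)<q$. The claims $(R,q,\pi)$ for which it lists $(R,q)$ within $|\pi|$ steps form a proof system. Proposition 5.4 and Remark 1 give (2), with $n+2m+d+4$ auxiliary outputs. ∎

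For example, there is one finite set of linear properties such that, for every $\varepsilon>0$, the networks $f:I\to I$ with an ε-witness are exactly those with $\|f-\sin\|<\varepsilon$.

## 6 Computational Complexity

Theorem 5.5 places no bound on the size of witnesses. We now determine when they can be small.

**Definition 6.1.** An *instance* for $\Phi$ is a triple $(R,\varepsilon,1^r)$, with $R$ a rational network and $\varepsilon>0$ rational. It is *positive* if $\Phi(\rho_R)\le\varepsilon-2^{-r}$, and *negative* if $\Phi(\rho_R)\ge\varepsilon$. The requirement $\Phi$ is *succinct* if there is a finite $\mathcal P$ with $\mathrm{tol}_{\mathcal P}=\Phi$ such that, in every positive instance, $\rho_R$ has a rational ε-witness of size polynomial in the length of the instance.

**Theorem 6.2.** *A Lipschitz requirement is succinct if and only if some language in $\Sigma_2^p$ contains all its positive instances and none of its negative instances. In that case, properties on two pairs suffice.*

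*Proof.* ($\Rightarrow$) For fixed $\mathcal P$, ε-certification of a rational network is in coNP (Katz et al. 2017; Sälzer and Lange 2021). Indeed, to refute it one guesses a property, the activation patterns of the copies of the network, and the atoms that make the precondition true and the relaxed postcondition false. One then solves a linear program. So the instances having a witness within the polynomial size bound form a language in $\Sigma_2^p$. It contains all positive instances, and negative instances have no witness.

($\Leftarrow$) Both conditions are unaffected by multiplying $\Phi$ by a power of two, so assume $\Phi\le\frac12$. Write the language as

$$\{(R,q,1^r):\ (R,q,1^r,\pi)\in\mathcal L\text{ for some }\pi\},$$

where $\mathcal L\in\mathrm{coNP}$ and membership in $\mathcal L$ forces $\pi$ to have polynomial length. Let $\mathcal W$ consist of the claims $(R,q,(1^r,\pi))$ with $(R,q,1^r,\pi)\in\mathcal L$.

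This is a proof system. Its members come from instances that are not negative, and if $\Phi(\rho_R)<q$ then $(R,q,1^r)$ is positive for large $r$. Proposition 5.4 gives a set of two-pair properties with tolerance $\Phi$.

Let $(R,\varepsilon,1^r)$ be positive. If $\varepsilon>1$, replace it by the positive instance $(R,1,1^1)$, whose witnesses are also ε-witnesses. Put $q=\varepsilon-2^{-r-1}\in(0,1]$. Then $(R,q,1^{r+1})$ is positive, so $\mathcal W$ contains a claim of polynomial length for $(R,q)$. Lemma 5.3, with $f=\rho_R$ and parameter $r+1$, gives an ε-witness of polynomial size. ∎

The theorem distinguishes worst-case constraints from averages.

**Corollary 6.3.**

1. *Let $\varphi:(I^n\times I^m)^k\to\mathbb R$ be Lipschitz, and computable at rational points to within $2^{-r}$ in time polynomial in $r$ and the length of the point. (Any rational polynomial qualifies.) Then*
$$\Phi(f)=\max\Bigl(0,\ \max_{x^1,\dots,x^k}\varphi\bigl(x^1,f(x^1),\dots,x^k,f(x^k)\bigr)\Bigr)$$
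*is succinct, and witnesses for positive instances are computable in polynomial time.*
2. *For $n=m=1$, the mean $\Phi(f)=\int_0^1f$ is a tolerance. If it is succinct, the polynomial hierarchy collapses.*

*Proof.* (1) For $f=\rho_R$, the function being maximized has a Lipschitz constant of polynomial bit length. Choose a dyadic grid, with polynomially many bits per point, on which its maximum is attained to within $2^{-r-2}$. Accept the instance if at every grid point the value, computed to within $2^{-r-2}$, is at most $\varepsilon-3\cdot2^{-r-2}$.

This coNP condition accepts all positive instances and no negative one, so Theorem 6.2 applies. The string $\pi$ in its proof is empty, and Lemma 5.3 computes the witness directly.

(2) The mean is 1-Lipschitz and computable on rational networks, so Theorem 5.5 applies.

Given a Boolean formula with $s$ variables and $S$ satisfying assignments, put $\delta=2^{-2s-2}$ and define

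$$\xi_0=x,\qquad\alpha_i=\mathrm{clip}\bigl(1+(\xi_{i-1}-\tfrac12)/\delta\bigr),\qquad\xi_i=2\xi_{i-1}-\alpha_i.$$

On each interval $[l2^{-s},(l+1)2^{-s}-\delta]$ with $0\le l<2^s$, the values $\alpha_1,\dots,\alpha_s$ are the first $s$ binary digits of $x$. Let $R$ evaluate the formula on them, using minimum, maximum, and $\alpha\mapsto1-\alpha$. Then $R$ has polynomial size, and $|\int_0^1\rho_R-S2^{-s}|\le2^{-s-2}$.

For an integer $k\ge0$, the instance $(R,(k+\frac34)2^{-s},1^{s+1})$ is therefore positive if $S\le k$ and negative otherwise. Deciding whether $S\le k$ is PP-complete. By Theorem 6.2, succinctness implies $\mathrm{PP}\subseteq\Sigma_2^p$. Toda's theorem $\mathrm{PH}\subseteq\mathrm P^{\mathrm{PP}}$ (Toda 1991) then gives $\mathrm{PH}=\Delta_3^p$. ∎

## 7 Optimal Tolerances for Synthesis

Our last result does not mention auxiliary outputs. For a finite set $\mathcal P$ of properties of networks $N:I\to\mathbb R$, on any number of pairs, let

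$$\varepsilon^*(\mathcal P)=\inf_N\ \mathrm{viol}_{\mathcal P}(N).$$

An ε-certified network exists exactly when $\varepsilon>\varepsilon^*(\mathcal P)$. A real number is *right-computably-enumerable* (right-c.e.) if the rationals above it form a computably enumerable set. Hochman and Meyerovitch (2010) showed that the non-negative right-c.e. reals are the entropies of multidimensional shifts of finite type. The same numbers appear here.

**Theorem 7.1.** *The numbers $\varepsilon^*(\mathcal P)$ are exactly the non-negative right-c.e. reals. Each of them is obtained from a realizable set.*

*Proof.* Enumerating rational networks, as in Lemma 3.3, shows that $\varepsilon^*(\mathcal P)$ is right-c.e.

Conversely, let $c\ge0$ be right-c.e. The constant requirement $\Phi=c$ is Lipschitz and upper semicomputable. Take the set constructed for it in Theorem 5.5(2), with $n=m=1$. This set refers to $f$ only through $\mathrm{clip}\,f$. Hence the infimum of its violation over all networks $(f,g)$, normalized or not, equals $c$. Now merge all the outputs, including $f$, by Lemma 3.4. ∎

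**Corollary 7.2.** *There is a fixed realizable set of properties of networks $I\to\mathbb R$ for which it is undecidable, given a rational $\varepsilon>0$, whether an ε-certified network exists. No total computable function of ε bounds the number of neurons needed when one exists.*

*Proof.* Choose a non-computable right-c.e. number in Theorem 7.1. The existence of an ε-certified network with at most a given number of neurons is a first-order sentence over the real field, and so is decidable (Tarski 1951). A computable bound would therefore decide whether $\varepsilon>\varepsilon^*(\mathcal P)$. ∎

## 8 Conclusions and Future Work

For normalized ReLU networks with auxiliary outputs, linear properties on two pairs measure exactly the Lipschitz, upper semicomputable requirements. Further pairs add no expressive power, while a single pair is not enough. Witnesses of polynomial size correspond to $\Sigma_2^p$.

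These results concern expressiveness and witness size. We do not claim that gradient-based training finds the witnesses. Our witnesses are not uniformly Lipschitz, and the realizer in Remark 1 is discontinuous. The termination theorem of Zavatteri et al. (2026), which in any case concerns single-pair properties, does not apply to them. Three directions remain open.

**Two pairs and one auxiliary output.** Theorem 5.5 reaches each minimum separately. We do not know whether both can be reached together.

**Bounded witnesses.** Our gain $M$ is exponential in the simulated time, although its bit length is polynomial. Do Theorems 5.5 and 6.2 hold when the auxiliary outputs must lie in a fixed interval?

**Conjunctive postconditions.** Without disjunctions in the postconditions, the tolerance is convex. It remains to determine which convex requirements arise in this way.
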